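# ON THE EXACT CONDITION FOR HYPERSTABILITY OF SWITCHED SYSTEMS UNDER LINEAR TIME-INVARIANT FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**. Consider a linear system which switches among finitely many parameterizations along a strongly connected graph, each residence time being free to vary in an interval of positive length bounded away from zero. Assume that it is uniformly exponentially stable under unit negative feedback. We prove that it is stable with every strongly positive real linear time-invariant device if and only if a scalar frequency weighting makes it passive, up to an arbitrarily small loss. If this condition fails, one such device of finite order and one admissible periodic switching law produce exponential growth. Equivalently, frequency-dependent scaling gives the exact stability margin against one unstructured linear time-invariant uncertainty. This is false for rigidly periodic switching, and arbitrarily small timing jitter can lower the margin by a fixed amount.

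## 1. Introduction

Hyperstability theory asks when one feed-forward block is stable with a whole class of passive feedback devices, [1]. De la Sen, Ibeas and Alonso-Quesada raised this question for switched blocks, including the case of a device which does not switch, [2]. They proposed sufficient conditions based on positive realness of the parameterizations and on minimum and maximum residence times. Dissipativity and $L_2$-gains of switched systems are studied in [3-5].

The most basic devices are the linear time-invariant (LTI) ones, such as fixed passive circuits. An LTI block is stable with all strictly passive LTI devices exactly when it is passive, [6-7]. For time-varying blocks, the known converse passivity and small-gain theorems use time-varying or nonlinear devices, [8-9]. For a periodic block and an LTI device, the exact test is a structured singular value with one uncertainty block per harmonic, [10-11]. The structured singular value has a convex upper bound obtained by scaling, but the bound can be strict from four blocks on, [12]. Scalings are known to become exact when the *device* may vary in time, even arbitrarily slowly, [13-15].

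This paper shows that the device need not vary at all if the residence times of the block have some freedom, however small. Under the assumptions of Section 2, the margin against an unstructured LTI uncertainty is exactly the reciprocal of the optimally scaled gain (Theorem 1). Hence hyperstability with respect to LTI devices amounts to a frequency-weighted energy inequality, reminiscent of the Manley–Rowe relations, [16]. A block which passes this test is also stable in networks of independently switching copies with strongly positive real LTI coupling (Theorem 2). The freedom in the residence times cannot be dropped (Theorem 3). Two examples show that the criterion is not implied by the conditions of [2] and does not imply passivity.

The difficulty lies in necessity. If no weight exists, convex duality gives several experiments whose *summed* output spectrum dominates their summed input spectrum. Playing them in succession is not enough, since their spectra interfere. We remove the interference by an exact construction for the Walsh transform, and we realize that construction by one periodic switching law. The proof gives no useful bound on the period or on the order of the destabilizing device.

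## 2. The closed-loop system

Consider the real system

$$\dot x=A^0_{\sigma(t)}x+B^0_{\sigma(t)}u,\qquad y=C^0_{\sigma(t)}x+D^0_{\sigma(t)}u,\qquad u=-Ky, \tag{1}$$

with $x(t)\in\mathbf R^n$, $u(t),y(t)\in\mathbf R^m$ and $p\ge2$ parameterizations, or modes. The modes need not be minimal, stable or positive real. We write $j=\sqrt{-1}$, and $C$ without a subscript denotes a constant.

1) *Switching laws.* Fix a strongly connected directed graph on the modes, without self-loops, and bounds

$$0<\tau_i^-<\tau_i^+\le\infty . \tag{2}$$

The admissible set $\Sigma$ consists of the right-continuous piecewise constant laws on $\mathbf R$ which follow the edges and whose residence times in mode $i$ lie in $[\tau_i^-,\tau_i^+]$.

By (2), the possible durations of closed walks through mode 1 contain a half-line. This gives a *joining property*: there is $T_0$ such that, for any $\sigma',\sigma''\in\Sigma$ and any $t$, some admissible law equals $\sigma'$ before $t-T_0$, enters mode 1 at time $t$, and equals $\sigma''$ after $t+T_0$. A *block* of a law is its piece between two entries into mode 1. Blocks can be concatenated freely. Every long piece of a law becomes a block after a change within $T_0$ of its ends.

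2) *Devices.* The class $\mathcal K$ of strongly positive real devices consists of the stable, proper, real rational $K$ with $K(j\omega)+K(j\omega)^*>0$ for all $\omega\in\mathbf R\cup\{\infty\}$, minimally realized. They satisfy Popov's inequality $\int_0^tu^Ty\,d\tau\le\gamma_0$ for all $t\ge 0$, where $\gamma_0$ is the initial stored energy.

A loop is *stable* if it is well posed and exponentially stable, uniformly in $\sigma\in\Sigma$ and in the initial time. The system is *LTI-hyperstable* if (1) is stable for each $K\in\mathcal K$. No uniformity in $K$ is required.

3) *Wave variables.* The following assumption is obviously necessary for LTI-hyperstability.

**A.1.** The loop with $K=I$ is stable.

Put $a=(u+y)/2$ and $b=(u-y)/2$. Under A.1 the matrices $I+D_i^0$ are invertible, and (1) becomes

$$\dot x=A_\sigma x+B_\sigma a,\qquad b=C_\sigma x+D_\sigma a,\qquad a=\Delta b, \tag{3}$$

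where $\Delta=(I+K)^{-1}(K-I)$. This maps $\mathcal K$ bijectively onto the stable, proper, real rational $\Delta$ with $\|\Delta\|_\infty<1$.

Let $S_\sigma:a\mapsto b$ be the feed-forward operator on the whole time axis. By A.1, $S_\sigma-D_\sigma$ has a causal kernel bounded by $Ce^{-\alpha(t-s)}$ with $\alpha>0$. Hence the matrix

$$g_\sigma(t,\omega)=e^{-j\omega t}(S_\sigma e^{j\omega\cdot}I)(t)$$

is uniformly bounded, is uniformly Lipschitz in $\omega$, and forgets the past of $\sigma$ exponentially. Also,

$$\|e^{-j\theta t}S_\sigma e^{j\theta t}-S_\sigma\|\le C|\theta| . \tag{4}$$

4) *Weights.* Write $\|f\|_W^2=\frac1{2\pi}\int W|\hat f|^2d\omega$ for a scalar weight $W$, and use the same symbol for the induced norm. Define

$$\nu=\inf_\Theta\ \sup_{\sigma\in\Sigma}\|\Theta S_\sigma\Theta^{-1}\|, \tag{5}$$

where $\Theta$ is scalar and real rational, and both $\Theta$ and $\Theta^{-1}$ are stable and proper. The norm in (5) equals $\|S_\sigma\|_W$ for $W=|\Theta(j\omega)|^2$. For fixed $\gamma$, the condition $\|S_\sigma\|_W\le\gamma$ is convex in $W$.

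5) *Conversion matrices.* Put

$$M_{\sigma,L}(\omega,\omega')=\frac1L\int_0^Le^{-j(\omega-\omega')t}g_\sigma(t,\omega')\,dt .$$

For a finite set $\Lambda\subset\mathbf R$, these entries form a matrix acting on $(\mathbf C^m)^\Lambda$. Fix a sequence $L\to\infty$ along which $e^{j\omega L}\to1$ for all $\omega\in\Lambda$, and along which the closures of $\{M_{\sigma,L}:\sigma\in\Sigma\}$ converge in the Hausdorff metric. Such a sequence exists by Dirichlet's approximation theorem and compactness. The compact limit $\mathcal M_\Lambda$ has the following features:

a) It is invariant under $M\mapsto E_sME_s^*$, where $E_s=\operatorname{diag}(e^{j\omega s}I)$. This follows by shifting $\sigma$.

b) If $\sigma$ is $T$-periodic, then $M_\sigma=\lim_{L\to\infty}M_{\sigma,L}$ exists, and its restriction to $\Lambda$ belongs to $\mathcal M_\Lambda$. On a coset $\theta+(2\pi/T)\mathbf Z$, it is the matrix of $S_\sigma$ acting on Fourier series with these frequencies.

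c) Let $P_Z$ be the spectral projection onto an open set $Z$, and let $V$ be continuous on $Z$ and between two positive constants. If $\|P_ZS_\sigma P_Z\|_V\le\gamma$ for all $\sigma$, then the principal submatrix on $\Lambda\cap Z$ of every $M\in\mathcal M_\Lambda$ has $V$-norm at most $\gamma$. Here $\|a\|_V^2=\sum V(\omega)|a_\omega|^2$. To see this, test the bilinear form of $S_\sigma$ on signals $L^{-1/2}1_{[0,L]}\sum a_\omega e^{j\omega t}$, whose spectra concentrate at their frequencies.

Finally, with $W$ ranging over the positive weights on $\Lambda$, define

$$\nu(\Lambda)=\inf_W\max_{M\in\mathcal M_\Lambda}\|M\|_W,\qquad \nu_*=\sup_\Lambda\nu(\Lambda).$$

## 3. Switching conditions for amplification at all the input frequencies

Conditions (2) and A.1 hold throughout this section. Lemmas 1-3 show that, if $\nu_*>\gamma>0$, one periodic law amplifies every frequency of some input by more than $\gamma$. Lemmas 4-6 show that $\nu\le\nu_*$.

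For a function $F$ on a finite vector space over $\mathbf F_2$, the Walsh transform is $\hat F(\chi)=\sum_x\chi(x)F(x)$, where $\chi$ runs over the $\pm1$-valued characters. Let $U\in O(N)$ have rows $u_1,\dots,u_N$. A nonzero $\mathbf R^N$-valued function has *type $U$* if, for some $c>0$, all its nonzero values are among the vectors $\pm cu_i$, and each index $i$ occurs equally often.

Comparisons between Fourier or Walsh transforms and general orthogonal matrices also arise in Hilbert space factorization, [17]. The irrational-angle argument at the end of the next proof is familiar from quantum computation, [18].

**Lemma 1** (*simulation of orthogonal matrices*). Let $N\ge8$ be a power of two. For a dense set of $U\in O(N)$ there is a function $F$ of type $I$ such that $\hat F$ has type $U$.

**Proof**: Let $\mathcal U$ be the set of such $U$. It contains the normalized Hadamard matrix, since $F$ may be a bijection onto the standard basis. It is invariant under left multiplication by signed permutations. We show that it is also invariant under left multiplication by the block diagonal matrix $H$ with blocks $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

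Let $F$ have type $I$ and let $f=\hat F$ have type $U$. Identify the domain of $f$ with the additive group of a field $\mathbf F$ of characteristic two with $q$ elements. Choose a pairing $v\leftrightarrow v'$ of $\mathbf F$, without fixed points, which matches values $\pm cu_{2i-1}$ with values $\pm cu_{2i}$, and zeros with zeros. In the finite ring

$$\mathcal R=\mathbf F[t]/\big((t^q+t+1)^2\big)$$

every $t+v$ is a unit, because $v^q+v+1=1$. Let $\Gamma$ be the group generated by the ratios $(t+v)/(t+v')$. We claim that

$$(t+v)/(t+w)\in\Gamma\ \Longrightarrow\ w\in\{v,v'\}. \tag{6}$$

Differentiation is defined on $\mathcal R$, since a square has zero derivative. Thus a relation $\prod_v(t+v)^{c_v}=1$ gives $\sum_vc_v\prod_{w\ne v}(t+w)=0$ in $\mathcal R$. This polynomial has degree less than $q$, so it vanishes identically. Evaluation at $v$ shows that $c_v$ is even. A violation of (6) would give a relation with $c_v+c_{v'}=1$, which is impossible.

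Define $h$ on $\mathcal R\times\mathcal R$ by $h(r(t+v),r)=f(v)$ for $r\in\Gamma$, $v\in\mathbf F$, and by zero elsewhere. Let $G(\chi,r)=\sum_\xi\chi(\xi)h(\xi,r)$ be its transform in the first variable. For $r\in\Gamma$,

$$G(\chi,r)=\chi(rt)\sum_v\chi(rv)f(v).$$

As $\chi$ varies, $v\mapsto\chi(rv)$ runs equally often over all characters of $\mathbf F$. By inversion, $G$ has type $I$.

The full transform of $G$ is $\hat G(\xi,\psi)=|\mathcal R|\sum_r\psi(r)h(\xi,r)$. By (6), an element $\xi=r(t+v)$ has exactly one other representation of this form, namely $r'(t+v')$, and $r'\ne r$. Hence

$$\hat G(\xi,\psi)=\pm|\mathcal R|\,\big(f(v)\pm f(v')\big),$$

and each inner sign occurs for half of the characters $\psi$. Each pair $\{v,v'\}$ accounts for $|\Gamma|$ elements $\xi$. Therefore $\hat G$ has type $HU$.

It remains to identify the closed group generated by $H$ and the signed permutations. Conjugating a transposition by $H$, and then by signed permutations, gives the reflections along $(e_1+e_2+e_3+e_4)/2$ and $(e_1+e_2+e_3+e_5)/2$. The angle between these vectors has cosine $3/4$. It is an irrational multiple of $\pi$, because $3/2$ is not an algebraic integer. So the group is infinite and has a nonzero Lie algebra. Signed permutations act irreducibly on the skew matrices: sign changes separate the elementary skew matrices, and permutations interchange them. The group is therefore $O(N)$. □

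**Lemma 2** (*removal of interference*). Let $\nu(\Lambda)>\gamma>0$. There are a nonempty $\Lambda_0\subset\Lambda$, matrices $M(x)\in\mathcal M_\Lambda$, and vectors $a(x)$ supported in $\Lambda_0$, indexed by a cube $\{\pm1\}^d$, with the following property. The function $a$ is not zero and, for $b(x)=M(x)a(x)$ and every character $\chi$ with $\hat a(\chi)\neq0$,

$$|\hat b(\chi)_\omega|>\gamma|\hat a(\chi)_\omega|\qquad\text{for all }\omega\in\Lambda_0 .$$

**Proof**: Take $\gamma<\gamma_1<\nu(\Lambda)$ and consider the compact set of vectors

$$\big(|(Ma)_\omega|^2-\gamma_1^2|a_\omega|^2\big)_{\omega\in\Lambda},\qquad M\in\mathcal M_\Lambda,\ |a|=1 .$$

Its convex hull meets the nonnegative orthant. Otherwise strict separation, followed by a small perturbation, would give a positive weight showing that $\nu(\Lambda)\le\gamma_1$. Hence there are finitely many $M_k\in\mathcal M_\Lambda$ and $a_k\ne0$ such that

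$$\sum_k|(M_ka_k)_\omega|^2>\gamma^2\sum_k|a_{k,\omega}|^2,\qquad\omega\in\Lambda_0, \tag{7}$$

where $\Lambda_0$ is the union of the supports of the $a_k$.

Call $z=(a,Ma)|_{\Lambda_0}$ an *experiment* if $M\in\mathcal M_\Lambda$ and $a$ is supported in $\Lambda_0$. Regard it as a real vector in $(\mathbf R^{4m})^{\Lambda_0}$. The *moment* of a list of real vectors is $\sum zz^T$. Let $\mathcal C$ be the open cone where $|b_\omega|>\gamma|a_\omega|$ for all $\omega\in\Lambda_0$. We construct a list of experiments and a list in $\mathcal C$ with the same moment.

Let $z_k$ be the experiments in (7). Choose $s$ so that the numbers $e^{j\omega s}$, $\omega\in\Lambda_0$, are distinct. By a), the vectors

$$(4r)^{-1/2}j^{\,i}E_{ls}z_k,\qquad 0\le i\le3,\quad1\le l\le r,$$

are experiments. Their moment $Q^{(r)}$ has diagonal blocks $Q_\omega$ independent of $r$, and it tends to $Q=\bigoplus Q_\omega$ as $r\to\infty$.

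Let $\Pi$ be the matrix of the form $|b|^2-\gamma^2|a|^2$ on $\mathbf R^{4m}$. By (7), $Q_\omega^{1/2}\Pi Q_\omega^{1/2}$ has positive trace. Every real symmetric matrix has a constant diagonal in some orthonormal basis. As in [19], this gives

$$Q_\omega=\sum_{l=1}^{4m}w_{\omega,l}w_{\omega,l}^T,\qquad w_{\omega,l}^T\Pi w_{\omega,l}>0 .$$

The vectors $2^{-|\Lambda_0|/2}(\pm w_{\omega,l})_\omega$, over all $l$ and all choices of signs, lie in $\mathcal C$ and have moment $Q$. The range of $Q^{(r)}$ is contained in that of $Q$, and $(Q^{(r)})^{1/2}Q^{-1/2}\to I$ on the latter. For large $r$, this map produces a list in $\mathcal C$ with moment $Q^{(r)}$.

Replacing a vector $z$ by two copies of $z/\sqrt2$ preserves the moment. We may thus assume that the list of experiments $(z_i)$ and the list $(w_i)$ in $\mathcal C$ have the same length $N\ge8$, a power of two. Equality of moments gives $w_i=\sum_lU_{il}z_l$ for some $U\in O(N)$. Since $\mathcal C$ is open, we may perturb $U$ into the dense set of Lemma 1.

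Compose the function $F$ of that lemma with the linear map $e_i\mapsto z_i$. The values of the resulting function are experiments, and those of its transform lie in $\mathcal C\cup\{0\}$. □

**Lemma 3** (*a single periodic experiment*). Let $\nu_*>\gamma>0$. There are a $T$-periodic $\sigma\in\Sigma$, a coset $\Omega=\theta+(2\pi/T)\mathbf Z$ disjoint from $-\Omega$, and a vector $a$ with finite nonempty support $\Lambda'\subset\Omega$, such that

$$|(M_\sigma a)_\omega|>\gamma|a_\omega|\qquad\text{for all }\omega\in\Lambda'. \tag{8}$$

**Proof**: Take $\Lambda$ with $\nu(\Lambda)>\gamma$ and apply Lemma 2. We first pass from the cube to a torus by means of discrete prolate functions, [20].

Let $s(\tau)=\operatorname{sign}\cos\tau$, with $\operatorname{sign}0=1$. Compress multiplication by $s$ to the trigonometric polynomials of degree at most $r$. The largest eigenvalue $\lambda$ tends to 1 as $r\to\infty$. Let $f_1=\sum c_le^{jl\tau}$ be a corresponding eigenvector. Then $f_{-1}=f_1(\cdot+\pi)$ has eigenvalue $-\lambda$ and is orthogonal to $f_1$. For $|l|\le r$ and $x,y=\pm1$, the $l$-th Fourier coefficient of $1_{\{s=y\}}f_x$ is exactly $c_lx^l(1+\lambda xy)/2$.

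On the $d$-dimensional torus define

$$\alpha(\tau)=\sum_xa(x)\prod_if_{x_i}(\tau_i),\qquad \mathbf M(\tau)=M(s(\tau_1),\dots,s(\tau_d)),\qquad\beta=\mathbf M\alpha .$$

Then $\alpha$ is a nonzero trigonometric polynomial. For $l\in\{-r,\dots,r\}^d$, put $c(l)=\prod c_{l_i}$ and $\chi_l(x)=\prod x_i^{l_i}$. One gets

$$\hat\alpha(l)=c(l)\,\hat a(\chi_l),\qquad\hat\beta(l)=c(l)\sum_x\chi_l(x)M^\lambda(x)a(x),$$

where $M^\lambda(x)=\sum_yM(y)\prod_i\frac{1+\lambda x_iy_i}2$ tends to $M(x)$ as $\lambda\to1$. There are only $2^d$ characters. We can therefore fix $r$ so that

$$|\hat\beta(l)_\omega|>\gamma|\hat\alpha(l)_\omega|\qquad\text{whenever }\hat\alpha(l)_\omega\ne0 . \tag{9}$$

We now pass from the torus to time. For a large integer $J$, let $v=(1,J,\dots,J^{d-1})$ and $\tau^{(k)}=2\pi kv/J^d$ for $0\le k<J^d$. These points become equidistributed as $J\to\infty$, since $l\cdot v\not\equiv0\pmod{J^d}$ for each fixed $l\ne0$ and large $J$.

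Take $L$ in the sequence defining $\mathcal M_\Lambda$. By the joining property, each $M(x)$ is within $o(1)$ of the average over some block of length $L$, whatever precedes that block. Concatenate the blocks for $\mathbf M(\tau^{(k)})$, in the order of $k$, and repeat with period $T=J^dL$.

For $\omega\in\Lambda$ choose $\tilde\omega\in(2\pi/L)\mathbf Z$ with $(\tilde\omega-\omega)L\to0$. Assign to $(\omega,l)$ the frequency $\tilde\omega+2\pi\,l\cdot v/T$. These frequencies are distinct for large $J$ and $L$. The factor $e^{2\pi j\,l\cdot v\,t/T}$ varies by $O(1/J)$ across a block. Hence the entry of $M_\sigma$ in row $(\omega,l)$ and column $(\omega',l')$ is

$$J^{-d}\sum_ke^{-j(l-l')\cdot\tau^{(k)}}\mathbf M(\tau^{(k)})_{\omega\omega'}+O(1/J)+o(1),\qquad L\to\infty .$$

Taking first $J$ and then $L$ large makes this arbitrarily close to $\hat{\mathbf M}(l-l')_{\omega\omega'}$. The finitely many strict inequalities (9) then give (8) for the vector $(\hat\alpha(l)_\omega)$. They survive a shift of all the frequencies by a small $\theta\notin(\pi/T)\mathbf Z$. □

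To compare $\nu_*$ with $\nu$, we must prevent the weights on finite sets from degenerating as these sets grow. Let $P_R$ be the spectral projection onto $[-R,R]$, and let $P_R^\perp=I-P_R$.

**Lemma 4** (*high frequencies*). The following properties hold, the limits being uniform in $\sigma\in\Sigma$:

**(i)** $\|P_R^\perp(S_\sigma-D_\sigma)\|\to0$ as $R\to\infty$.

**(ii)** For fixed $R$, $\|P_{R'}^\perp S_\sigma P_R\|+\|P_RS_\sigma P_{R'}^\perp\|\to0$ as $R'\to\infty$.

**(iii)** $\max_i\|D_i\|\le\nu_*$.

**Proof**: Let $\phi$ be a bounded step function whose jumps are at least $\min_i\tau_i^-$ apart, and let $f$ belong to the Sobolev space $H^1$. The Sobolev inequality near each jump gives

$$\|(\phi f)(\cdot+h)-\phi f\|^2\le Ch\|f\|_{H^1}^2$$

for small $h>0$. Averaging over $h\in(0,2/R)$ and using Parseval's theorem yields $\|P_R^\perp(\phi f)\|\le CR^{-1/2}\|f\|_{H^1}$. Apply this to $C_\sigma x$, noting that $\|x\|_{H^1}\le C\|a\|$, and to $D_\sigma P_Ra$. The same argument for the adjoint system completes (i) and (ii).

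For (iii), choose real unit vectors with $w^TD_iv=\|D_i\|$, and a $T$-periodic law which visits mode $i$. Let $\Lambda=\{2\pi l/T:l_0\le l\le l_0+r\}$. The spectral radius of the scalar matrix $(w^TM_\sigma(\omega,\omega')v)_{\omega,\omega'\in\Lambda}$ is at most $\nu(\Lambda)$. As $l_0\to\infty$, this matrix tends to the Hermitian Toeplitz matrix with symbol $w^TD_{\sigma(t)}v$. As $r\to\infty$, the largest eigenvalue of the latter tends to the maximum of the symbol, which is at least $\|D_i\|$. □

**Lemma 5** (*comparison of weights*). Either $S_\sigma$ is the same LTI operator for all $\sigma\in\Sigma$, or there is a finite set $Z_0\subset\mathbf R$ with the following property. For every compact $G\subset\mathbf R\setminus Z_0$ and every $\gamma>0$, there are a finite set $\Lambda_G$ and a constant $C$ such that

$$\Lambda\supset\Lambda_G,\quad\max_{M\in\mathcal M_\Lambda}\|M\|_W\le\gamma\quad\Longrightarrow\quad W(\omega)\le CW(\omega')\ \text{ for }\omega,\omega'\in\Lambda\cap G .$$

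**Proof**: For $\sigma,\sigma'\in\Sigma$ which agree outside a bounded interval, put

$$\kappa(\omega,\omega')=\int e^{-j(\omega-\omega')t}\big(g_\sigma-g_{\sigma'}\big)(t,\omega')\,dt .$$

The difference of the two kernels decays exponentially in $|t|+|s|$, so $\kappa$ is real analytic on $\mathbf R^2$. Write $\omega'\to\omega$ if $\kappa(\omega,\omega')\ne0$ for some such pair of laws.

We first show that, in a neighborhood of any point with $\omega'\to\omega$,

$$\liminf_{L\to\infty}\ \sup_\sigma\|M_{\sigma,L}(\omega,\omega')\|\ge c>0 . \tag{10}$$

Make the pieces of $\sigma$ and $\sigma'$ on $[-T_1/2,T_1/2]$ into two blocks which differ only where the laws do. In any concatenation of these blocks, replacing one copy of the second by the first changes the Fourier integral of the response by a unimodular multiple of $\kappa$, plus an error which tends to zero as $T_1\to\infty$. Fix $T_1$ large. Among the blocks in $[0,L]$, at least a quarter have their unimodular factors in one quadrant. Replacing all of them changes $LM_{\sigma,L}$ by at least a fixed positive multiple of $L$, up to a bounded end effect. This proves (10). It follows that $W(\omega)\le(\gamma/c)^2W(\omega')$ whenever both frequencies belong to $\Lambda$.

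Call $\omega$ *mute* if no arrow leaves it. In that case, uniqueness of the Fourier transform shows that local changes of $\sigma$ do not affect $g_\sigma(\cdot,\omega)$. By joining and exponential forgetting, this function is independent of $\sigma$. By shift invariance it is a constant $g_0$.

Factor out the largest subspace which is invariant under all $A_i$ and annihilated by all $C_i$. This preserves $S_\sigma$ and A.1. For the input $e^{j\omega t}I$, the matrix state $X=e^{-j\omega t}x$ satisfies

$$\dot X=(A_\sigma-j\omega I)X+B_\sigma,\qquad C_\sigma X+D_\sigma=g_0 .$$

Let $X_0$ be its value at an entry into mode 1. The output identity at the end of a subsequent walk is analytic in the residence times. By (2), it therefore holds for all residence times, including zero. By strong connectivity, it holds under arbitrary switching. The difference between $X_0$ and any state reachable from it is thus unobservable under all switching, and so it is zero. Hence

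$$(j\omega I-A_i)X_0=B_i,\qquad C_iX_0+D_i=g_0\qquad\text{for all }i .$$

If infinitely many frequencies are mute, the rational matrices $(sI-A_i)^{-1}B_i$ and the transfer functions are independent of $i$. The bounded response to $e^{j\omega t}$ is then the same sinusoid for every law, and the first alternative holds.

The frequencies which no arrow enters are the mute frequencies of the transposed system with reversed time and graph. Thus, unless the first alternative holds, the frequencies of these two kinds form a finite set $Z_0$. For $\omega,\omega'\notin Z_0$, analyticity gives $\omega'\to\xi\to\omega$ for all $\xi$ outside a discrete set. Cover $G\times G$ by finitely many neighborhoods on each of which one $\xi$ works, with uniform constants in (10). Let $\Lambda_G$ consist of these points $\xi$. □

**Lemma 6** (*existence of a rational weight*). $\nu\le\nu_*$.

**Proof**: In the first alternative of Lemma 5, $\nu\le\|S\|_\infty=\sup_\omega\nu(\{\omega\})$. Assume the second, and fix $\gamma>\nu_*$ and $\eta>0$.

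*Step 1: the exceptional frequencies.* Choose a weight $V$ on $Z_0$ and a length $L$ such that $\gamma_1=\sup_\sigma\|M_{\sigma,L}\|_V<\gamma$ on $Z_0$. The same bound holds for the averages over every window $[kL,(k+1)L]$. Extend $V$ as a constant on the $\delta$-neighborhood of each point of $Z_0$.

A signal with spectrum in these neighborhoods has the form $a=\sum_{\omega\in Z_0}e^{j\omega t}\alpha_\omega(t)$ with $\|\dot\alpha_\omega\|\le\delta\|\alpha_\omega\|$. The kernel bound gives, in $L_2$,

$$S_\sigma a=\sum_{\omega\in Z_0}e^{j\omega t}g_\sigma(t,\omega)\alpha_\omega(t)+O(\delta)\|a\| .$$

Pair this with a signal $z$ of the same form, and replace all the envelopes by their means over the windows. This has relative cost $O(\delta L)$ and does not increase their norms. Thus

$$|\langle z,S_\sigma a\rangle|\le(\gamma_1+O(\delta))\|z\|_{1/V}\|a\|_V .$$

Let $Z$ be the union of these neighborhoods, if any, and of $\{|\omega|>R\}$, where we put $V=1$. For small $\delta$ and large $R$, Lemma 4 gives $\|P_ZS_\sigma P_Z\|_V\le\gamma$. By c), the same bound holds for the submatrices on $\Lambda\cap Z$.

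*Step 2: uniformly bounded weights.* Let $G=\mathbf R\setminus Z$, and put $V=0$ on $G$. For $\Lambda\supset\Lambda_G$, choose $W$ with $\max_{\mathcal M_\Lambda}\|M\|_W\le\gamma$. By Lemma 5 we may normalize it so that $1\le W\le C$ on $\Lambda\cap G$. The unweighted norms of the matrices $M$ are uniformly bounded, again by c). Hence

$$\|Ma\|^2_{W+\varepsilon V}\le\gamma^2\|a\|_W^2+\varepsilon\big(\gamma\|a\|_V+C\,|1_Ga|\big)^2\le(\gamma+\eta)^2\|a\|^2_{W+\varepsilon V}$$

for an $\varepsilon>0$ independent of $\Lambda$. The weight $W_1=W+\varepsilon V$ is uniformly bounded below.

Since $\|M^*\|_{1/W_1}=\|M\|_{W_1}$, the same calculation applies to the adjoints and the weight $1/W_2=1/W_1+\varepsilon'1_Z/V$. We obtain $\|M\|_{W_2}\le\gamma':=\gamma+2\eta$, with $W_2$ between positive constants independent of $\Lambda$.

*Step 3: passage to the real line.* Let $\Lambda$ contain increasing finite parts of $(2\pi/T)\mathbf Z$. A diagonal argument and b) give a weight $W_T$ on this lattice, between the same constants, with $\|M_\sigma\|_{W_T}\le\gamma'$ for all $T$-periodic $\sigma\in\Sigma$. Extend $W_T$ as a step function, and let $W$ be a weak-star limit in $L_\infty$ along a sequence $T\to\infty$.

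Given $\sigma\in\Sigma$ and $a\in C_c^\infty$, choose a $T$-periodic $\sigma_T\in\Sigma$ equal to $\sigma$ on $[-T/3,T/3]$. Then $b_T=S_{\sigma_T}a$ tends to $b=S_\sigma a$ in $L_1$, so $\hat b_T\to\hat b$ uniformly. Periodizing $a$ gives

$$\sum W_T|\hat b_T|^2\le\gamma'^2\sum W_T|\hat a|^2,$$

with sums over the lattice. Multiply by $2\pi/T$, restrict the left side to a bounded interval, and pass to the limit. Enlarging the interval yields $\|S_\sigma\|_W\le\gamma'$.

*Step 4: regularization.* Rescale so that $W\ge1$, and fix a large integer $r$. By Lemma 4, there are $R_0<\dots<R_{r+1}$ such that, for $\|a\|=1$ and $1\le l\le r$,

$$\|P_{R_l}S_\sigma a\|_W^2\le\gamma'^2\|P_{R_{l+1}}a\|_W^2+\eta,\qquad\|P_{R_l}^\perp S_\sigma a\|^2\le\gamma'^2\|P_{R_{l-1}}^\perp a\|^2+\eta .$$

Add these inequalities and average over $l$. The weight

$$\tilde W=\frac1r\sum_{l=1}^r\big(W1_{|\omega|\le R_l}+1_{|\omega|>R_l}\big)$$

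equals 1 near infinity and satisfies $\|S_\sigma\|_{\tilde W}^2\le\gamma'^2+2\eta+C/r$.

By (4), convolution with a narrow smooth probability density increases this bound arbitrarily little. Adding the reflected weight preserves it, since the system is real. The resulting weight is even, positive, continuous, and constant near infinity. It is thus a uniform limit of positive polynomials in $1/(1+\omega^2)$, and these have spectral factors $\Theta$ as in (5). Letting $r\to\infty$, then $\eta\to0$ and $\gamma\downarrow\nu_*$, proves the lemma. □

## 4. Asymptotic hyperstability

**Theorem 1** (*exact margin*). Under (2) and A.1, the following properties hold for the loop (3):

**(i)** It is stable for every stable, proper, real rational $\Delta$ with $\nu\|\Delta\|_\infty<1$.

**(ii)** If $0<\gamma<\nu$, there are a stable, strictly proper, real rational $\Delta$ with $\|\Delta\|_\infty<1/\gamma$ and a periodic $\sigma\in\Sigma$ for which it has an exponentially growing solution.

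**Proof**: For (i), choose $\Theta$ with $\sup_\sigma\|\Theta S_\sigma\Theta^{-1}\|\,\|\Delta\|_\infty<1$. The scaled system has feedthrough $D_\sigma$, so $\|D_i\|\,\|\Delta(\infty)\|<1$ and the loop is well posed. Since $\Theta$ commutes with $\Delta$, the small-gain theorem bounds the $L_2$-norm of the closed-loop state by a constant times its initial norm, uniformly in $\sigma$ and in the initial time. For a linear system with bounded coefficients, this implies uniform exponential stability.

For (ii), Lemma 6 allows us to apply Lemma 3. Put $b=M_\sigma a$. By (8), there is $\rho>1$ such that the matrices

$$\Delta_\omega=\rho\,a_\omega b_\omega^*/|b_\omega|^2,\qquad\omega\in\Lambda',$$

have norm less than $1/\gamma$. Set $\Delta_\omega=0$ on $\Omega\setminus\Lambda'$. The finite-rank operator $\mathcal T=\operatorname{diag}(\Delta_\omega)M_\sigma$ on $\ell_2(\Omega;\mathbf C^m)$ satisfies $\mathcal Ta=\rho a$. Define

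$$\Delta^\varepsilon(s)=\sum_{\omega\in\Lambda'}\left(\frac{\varepsilon\Delta_\omega}{s-j\omega+\varepsilon}+\frac{\varepsilon\overline{\Delta_\omega}}{s+j\omega+\varepsilon}\right).$$

The points $\pm\omega$ are all distinct, so $\|\Delta^\varepsilon\|_\infty<1/\gamma$ for small $\varepsilon>0$.

On signals $e^{\varepsilon\zeta t}\sum_{\omega\in\Omega}c_\omega e^{j\omega t}$, the map $\Delta^\varepsilon S_\sigma$ acts on the coefficients by an operator $\mathcal T_\varepsilon(\zeta)$. It is analytic in $\zeta$, and it is compact because $\Delta^\varepsilon$ is strictly proper. Since $\Omega$ is a lattice coset disjoint from $-\Omega$,

$$\mathcal T_\varepsilon(\zeta)\to(1+\zeta)^{-1}\mathcal T\qquad(\varepsilon\to0)$$

in norm, locally uniformly for $\operatorname{Re}\zeta>0$.

The limit of $I-\mathcal T_\varepsilon(\zeta)$ is singular at $\zeta_0=\rho-1>0$ and invertible on a small circle around $\zeta_0$. Suppose that $I-\mathcal T_\varepsilon$ were invertible throughout the disc for a sequence $\varepsilon\to0$. The maximum principle would bound the inverses at $\zeta_0$, and the limit would be invertible there. This is a contradiction.

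By compactness, $I-\mathcal T_\varepsilon(\zeta)$ therefore has a nontrivial kernel for some $\zeta$ in the disc. The closed loop has the Floquet multiplier $e^{(\varepsilon\zeta+j\theta)T}$, whose modulus exceeds one. □

**Theorem 2** (*hyperstability criterion*). Under (2) and A.1, the following properties are equivalent:

**(i)** The system (1) is LTI-hyperstable.

**(ii)** No well-posed loop formed with a device $K\in\mathcal K$ and a periodic $\sigma\in\Sigma$ has an exponentially growing solution.

**(iii)** $\nu\le1$. That is, for each $\varepsilon>0$ there is a filter $\Theta$ as in (5) such that

$$\int_{-\infty}^\infty(\Theta u)^T(\Theta y)\,dt\ge-\varepsilon\|\Theta(u+y)\|^2$$

along all square-integrable trajectories of the feed-forward block, for all $\sigma\in\Sigma$.

**(iv)** Any finite number of copies of the block, with independently chosen laws in $\Sigma$, form a stable loop with every strongly positive real LTI device of the matching size.

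**Proof**: The two forms of (iii) agree because the integral equals $\|\Theta a\|^2-\|\Theta b\|^2$. Clearly (iv) implies (i), and (i) implies (ii). If $\nu>1$, Theorem 1(ii) with $\gamma=1$ gives a device $K=(I+\Delta)(I-\Delta)^{-1}\in\mathcal K$ which contradicts (ii). Finally, the same scalar $\Theta$ scales all the copies and commutes with every LTI coupling. So the proof of Theorem 1(i) shows that (iii) implies (iv). □

Unconditional switching, also considered in [2], follows as a limiting case.

**Corollary 1**. Assume that the loop with $K=I$ is stable under arbitrary switching. Let $\nu_\tau$ be the index (5) for the complete graph with $\tau_i^-=\tau$ and $\tau_i^+=\infty$. Then (1) is stable under arbitrary switching for every $K\in\mathcal K$ if and only if $\nu_\tau\le1$ for all $\tau>0$.

**Proof**: Necessity follows from Theorem 2. Conversely, given $\|\Delta\|_\infty<1$, choose $r>1$ with $r\|\Delta\|_\infty<1$. Fix a periodic law, and let $\lambda(z)$ be the largest real part of a Floquet exponent of the loop with $z\Delta$, for complex $z$. The function $\lambda$ is subharmonic, being a positive multiple of the logarithm of the spectral radius of an analytic matrix.

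The small-gain argument gives $\lambda\le0$ for $|z|\le r$. Robustness of the nominal stability gives $\lambda\le-\alpha<0$ on a small disc around zero, with $\alpha$ and the disc independent of the law. The maximum principle on the annulus yields $\lambda(1)\le-\alpha'<0$, uniformly in the law. For a bounded set of matrices, the joint spectral radius is the supremum of the normalized spectral radii of their products, [21]. Applying this to the time-one transition matrices completes the proof. □

The next result shows that the strict inequalities $\tau_i^-<\tau_i^+$ cannot be replaced by equalities.

**Theorem 3** (*timing jitter*). Let $\sigma_0$ visit the modes cyclically with residence times $h_i>0$, and let the loop with $K=I$ be stable under $\sigma_0$. Let $\Sigma_\delta$ allow the same cycle with residence times in $[h_i-\delta,h_i+\delta]$, where $0<\delta<\min_i h_i$. The following properties hold:

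**(i)** A.1 holds for small $\delta$. As $\delta\to0$, the index (5) of $\Sigma_\delta$ decreases to $\nu^0=\inf_\Theta\|\Theta S_{\sigma_0}\Theta^{-1}\|$.

**(ii)** There is a single-input single-output system with $\nu^0>1$ which is stable under $\sigma_0$ with every $K\in\mathcal K$. For each such $\delta$, some $K\in\mathcal K$ and some periodic law in $\Sigma_\delta$ make it exponentially unstable.

**Proof**: A piecewise linear change of time transforms any law in $\Sigma_\delta$ into $\sigma_0$. For fixed $\Theta$, it multiplies the state equation of $\Theta S_\sigma\Theta^{-1}$, and the $L_2$-norms, by factors $1+O(\delta)$. Exponential stability persists for small $\delta$, and the gain changes by $O(\delta)$. Since $\sigma_0\in\Sigma_\delta$, this proves (i).

For (ii), we use the failure of scaling for four scalar blocks, [12]. There is $M\in\mathbf C^{4\times4}$ such that $I-\Xi M$ is invertible for every diagonal contraction $\Xi$, while $\inf_W\|M\|_W>1$. After multiplication by a diagonal unitary matrix, $M$ has a real diagonal.

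For $1\le k,l\le4$, choose a real $2\pi$-periodic step function $\phi_{kl}$ whose Fourier coefficients of orders $k-l$ and $k+l$ are $M_{kl}$ and $0$, respectively. Put

$$S_{\sigma_0}=\sum_{k,l}\Phi_k\,\phi_{kl}(t)\,\Phi_l,\qquad\Phi_k(s)=\frac\varepsilon{s-jk+\varepsilon}+\frac\varepsilon{s+jk+\varepsilon}.$$

The modes are the cells of a common partition for the step functions. The system is a cascade of two fixed stable filter banks, so A.1 holds for every $\delta$. Its feedthrough is zero, so it comes from a block (1) with $D_i^0=1$.

On the coset $\theta+\mathbf Z$, $|\theta|\le1/2$, its conversion matrix is

$$\Big(\frac\varepsilon{j\theta+\varepsilon}\Big)^2\big(M\oplus\overline M\oplus0\big)+O(\varepsilon),$$

uniformly in $\theta$. The inverses of $I-\Xi M$ are uniformly bounded. Hence, for small $\varepsilon$, the operator $I-\Delta S_{\sigma_0}$ is invertible on every coset whenever $\|\Delta\|_\infty\le1$. No Floquet multiplier meets the unit circle along the homotopy $t\Delta$, $0\le t\le1$, and the loop is stable.

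On the other hand, the separation argument of Lemma 2, applied to the single matrix $M$, gives (7) for some $\gamma>1$. These strict inequalities persist for the conversion matrix $M+O(\varepsilon)$ on $\{1,2,3,4\}$. Its norm therefore exceeds $\gamma$ for every weight, and the test in c) gives $\nu^0\ge\gamma>1$. Theorem 2 now applies to each $\Sigma_\delta$. □

In the two final examples, $\tau_i^+=\infty$ and the minimum residence times are arbitrary.

**Example 1** (*positive real modes and slow switching do not suffice*). Consider

$$\dot x=-x+\beta_\sigma u,\qquad y=x/\beta_\sigma+u,\qquad\beta_1=1,\quad\beta_2=13 .$$

Both modes have the same state matrix and the same strictly positive real transfer function $(s+2)/(s+1)$. In wave variables, $\dot x=-\frac32x+\beta_\sigma a$ and $b=-x/(2\beta_\sigma)$. Switch once, from mode 2 to mode 1 at time zero, and take $a=e^{3t/2}1_{t<0}$. Then

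$$b=-\tfrac16e^{3t/2}1_{t<0}-\tfrac{13}6e^{-3t/2}1_{t\ge0}.$$

Thus $|\hat b|\ge2|\hat a|$ at every frequency, and $\nu\ge2$. For each prescribed minimum residence time, some $K\in\mathcal K$ and some periodic law respecting that time give exponential growth. Consequently, Theorem 3(i) and (iii) of [2] do not hold if Popov's class is taken to include dynamic devices.

**Example 2** (*passivity is not necessary*). Let $\phi_1=1$, $\phi_2=-1$, $r>0$, and

$$S_\sigma=\frac s{s+r}\;\phi_{\sigma(t)}\;\frac{r/2}{s+1}.$$

The filter $\Theta=(s+r)/(s+1)$ gives $\nu\le1/2$, so the system is LTI-hyperstable. However, for $\phi_{\sigma(t)}=\operatorname{sign}t$ and $a=e^t1_{t<0}$, one has $\|a\|^2=1/2$ and

$$\|b\|^2=\frac{r^2}{8\pi}\int_{-\infty}^{\infty}\frac{\omega^4\,d\omega}{(1+\omega^2)^2(r^2+\omega^2)}\sim\frac r8\qquad(r\to\infty).$$

The supplied energy $\int uy\,dt=\|a\|^2-\|b\|^2$ is negative for large $r$. Hence the weight in Theorem 2 cannot be omitted.

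## References

[1] V. M. Popov, *Hyperstability of Control Systems*, Springer, 1973.

[2] M. De la Sen, A. Ibeas and S. Alonso-Quesada, On the asymptotic hyperstability of switched systems, arXiv preprint, 2013.

[3] J. Zhao and D. J. Hill, Dissipativity theory for switched systems, *IEEE Trans. Automat. Control* 53, 2008.

[4] J. P. Hespanha, Root-mean-square gains of switched linear systems, *IEEE Trans. Automat. Control* 48, 2003.

[5] Y. Chitour, P. Mason and M. Sigalotti, A characterization of switched linear control systems with finite $L_2$-gain, arXiv:1509.03818.

[6] J. E. Colgate and N. Hogan, Robust control of dynamically interacting systems, *Int. J. Control* 48, 1988.

[7] S. Z. Khong and C.-Y. Kao, Converse theorems for integral quadratic constraints, arXiv:1905.10600.

[8] J. S. Shamma, The necessity of the small-gain theorem for time-varying and nonlinear systems, *IEEE Trans. Automat. Control* 36, 1991.

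[9] S. Z. Khong and A. van der Schaft, The converse of the passivity and small-gain theorems for input-output maps, arXiv:1707.00148.

[10] G. E. Dullerud and K. Glover, Robust stabilization of sampled-data systems to structured LTI perturbations, *IEEE Trans. Automat. Control* 38, 1993.

[11] T. Hagiwara and M. Araki, Robust stability of sampled-data systems under possibly unstable additive/multiplicative perturbations, *IEEE Trans. Automat. Control* 43, 1998.

[12] A. Packard and J. Doyle, The complex structured singular value, *Automatica* 29, 1993.

[13] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control* 3, 1993.

[14] K. Poolla and A. Tikku, Robust performance against time-varying structured perturbations, *IEEE Trans. Automat. Control* 40, 1995.

[15] G. E. Dullerud and K. Glover, Robust performance of periodic systems, *IEEE Trans. Automat. Control* 41, 1996.

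[16] J. M. Manley and H. E. Rowe, Some general properties of nonlinear elements, Part I, *Proc. IRE* 44, 1956.

[17] A. Hinrichs, Hilbert space factorization and Fourier type of operators, *Studia Math.* 145, 2001.

[18] Y. Shi, Both Toffoli and controlled-NOT need little help to do universal quantum computing, *Quantum Inf. Comput.* 3, 2003.

[19] J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, *Math. Oper. Res.* 28, 2003.

[20] D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case, *Bell Syst. Tech. J.* 57, 1978.

[21] M. A. Berger and Y. Wang, Bounded semigroups of matrices, *Linear Algebra Appl.* 166, 1992.
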